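\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Contagion or a Common Factor in Jump Models with Disjoint Trading Hours: A Minimax Testing Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

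\begin{document}
\maketitle

\begin{abstract}
We ask whether risk contagion between markets with disjoint trading hours can be distinguished from an unobserved common factor of unrestricted law, and how many trading sessions this takes.
We work in a pure-jump counterpart of the contagion GARCH-It\^o model, in which jumps are observed exactly, take finitely many sizes, and excite their own session through an exponential kernel that does not depend on the size.
The answer depends on the channel.
First, we characterize the linear overnight transmission rules that a common factor reproduces exactly.
Such rules pass on only closing spot variances and never amplify them, and these two properties are sufficient when the intercepts are large enough.
Second, for two markets under uniform stability conditions, with the closing channel inside the reproducible range, we bound the smallest contagion coefficient that can be detected from $n$ sessions.
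For signed jump variation, it is $n^{-1/4}$ up to a logarithmic factor, and an explicit test attains this rate while keeping its level under every common factor.
For integrated volatility, it lies between constant multiples of $(\log n)^{-3/2}$ and $(\log n)^{-1/5}$.
Thus, this channel is identified, but no test detects it at a polynomial rate.
\end{abstract}

\section{Introduction}\label{SEC-1}

The U.S. and Chinese stock markets are never open together, so the events of one market reach the other overnight.
\citet{oh2021} built the contagion GARCH-It\^o model on this fact.
In their model, the opening volatility of each market responds to the integrated volatility, the positive jump variation, and the negative jump variation of the other.
They report that, with the trade war, transmission from the U.S. to China moved from the first of these channels to the third.
Such a finding shows that foreign risk predicts domestic risk.
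Contagion is the stronger claim that foreign shocks raise domestic risk.
The difference matters, since a trade war may act on both markets directly and create predictability without any transmission.
This is the distinction between contagion and interdependence stressed by \citet{forbes2002}, and it goes back to the true and apparent contagion of \citet{feller1943}.
We would therefore like to know whether data can rule out \emph{every} common factor, and whether the channel makes a difference.

Volatility spillovers across time zones were first studied with daily and opening returns \citep{engle1990,hamao1990}.
GARCH-It\^o models bring high-frequency data to such questions \citep{song2021,kim2022,song2026}, and mutually exciting jump processes \citep{hawkes1971} describe contagion event by event \citep{ait2015}.
Inference in these models is carried out inside a parametric family.
However, an omitted factor is known to produce clustered events and spurious excitation \citep{duffie2009,filimonov2015,jung2026}.
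For jump data, the hypothesis that only a factor is at work has a standard form: given an exogenous random intensity, the jumps are Poisson.
That is, they form a Cox process \citep{cox1955}.

This paper takes the class of all Cox processes as the null hypothesis.
The alternative combines an overnight recursion of the type used by \citet{oh2021} with the exponential excitation of \citet{ait2015} inside each session.
Jumps are observed exactly, their sizes lie in a finite set, and excitation within a session does not depend on the size.
Besides the three channels above, we include the closing spot variance of the foreign market.
We find three regimes.
\begin{enumerate}
\item \emph{Closing variance.} Among all linear overnight rules with continuous nonnegative kernels, only those that pass on closing variances without amplification can be reproduced exactly by a factor. If the intercepts are large enough, all of these are reproduced, and no amount of data reveals the contagion (Theorem \ref{thm1}).
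\item \emph{Integrated volatility.} This channel can be detected, but the smallest detectable coefficient lies between constant multiples of $(\log n)^{-3/2}$ and $(\log n)^{-1/5}$, where $n$ is the number of sessions (Theorems \ref{thm2} and \ref{thm4}).
\item \emph{Signed jump variation.} The smallest detectable coefficient is $n^{-1/4}$, up to a factor $(\log n)^{3/2}$ (Theorems \ref{thm2} and \ref{thm3}).
\end{enumerate}
The last two statements concern two alternating markets under Assumption \ref{ass1}, which imposes stability and keeps the closing channel in the reproducible range.
We do not determine the exact power of the logarithm in either of them.

The closest earlier work is the preprint \emph{When is a Hawkes process a Cox process?} \citep{pre2026}.
For the exponential kernel, it represents a stationary Hawkes process as a Cox process directed by a branching process with a gamma filter; \citet{hawkes1971} had observed agreement of second-order properties.
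The one-session case of Theorem \ref{thm1} is a finite-horizon form of that representation, and we claim no novelty for it.
\citet{jung2026} study how higher moments identify excitation in the presence of a common signal.
To our knowledge, the present results are new in two respects.
First, they describe what happens at market closures, where a factor can divide one shock among several markets and can merge shocks from several markets.
Second, they bound from both sides the distance between the class of all Cox processes and contagion models that lie outside it.
This shows that exact identification can be a poor guide to what data reveal.
Several tools come from elsewhere.
Our lower bound uses moment matching in the manner of \citet{lepski1999}, and it exchanges small jumps for a Gaussian component, an idea used by \citet{jacod2014} for a different problem.
The polynomials in our upper bound are discrete versions of the power-jump martingales of \citet{nualart2000}.
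The positivity arguments for ratios of gamma functions are classical; see \citet{janson2010} and \citet{karp2016}.

Section \ref{SEC-2} defines the models and gives the exact characterization.
Section \ref{SEC-3} presents the limits of detection and the tests.
Section \ref{SEC-4} concludes, and the Appendix contains the proofs.

\section{Overnight excitation models}\label{SEC-2}

We list the trading sessions in chronological order as $j=1,\ldots,n$ and rescale each to $[0,1]$.
Jump sizes lie in a finite set $\cX\subset\mathbb R\setminus\{0\}$ with at least two positive and two negative elements.
Let $\nu$ be a probability on $\cX$ with $\nu(x)>0$ for all $x$, and write $\nu(f)=\sum_x f(x)\nu(x)$.
We denote by $N_j(du,dx)$ the jump measure of session $j$, by $|N_j|$ its number of jumps, and by $\cF_j$ the $\sigma$-field generated by $N_1,\ldots,N_j$.

\begin{definition}\label{def1}
The jumps $N=(N_1,\ldots,N_n)$ follow an \emph{overnight excitation model} if, given all earlier jumps, a jump of size $x$ arrives at time $u$ of session $j$ with intensity $a_jv_j(u-)\nu(x)$, where
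\begin{align}
dv_j(u)&=\{\kappa_j-b_jv_j(u)\}\,du+N_j(du,\cX),\label{eq-day}\\
v_j(0)&=w_j+\sum_{i<j}\int g_{ji}(u,x)\,N_i(du,dx).\label{eq-night}
\end{align}
Here, $a_j,b_j,w_j>0$, $\kappa_j\ge0$, and the kernels $g_{ji}\ge0$ are continuous in $u$.
We denote the law of $N$ by $P$.
\end{definition}

The log-price moves by the sum of the jumps, so its spot variance is $a_j\nu(x^2)v_j(u)$.
Thus, $v_j$ is the spot variance, measured in units of the impact of one domestic jump.
Definition \ref{def1} allows any number of markets, any lags, and coefficients that change over time.
Let
\[
IV_j=\int_0^1v_j(u)\,du,\qquad JV_j^{\pm}=\int x^2\one(\pm x>0)\,N_j(du,dx).
\]
The following special case has two markets, one trading in the odd sessions and the other in the even sessions.

\begin{definition}\label{def2}
The \emph{four-channel model} is the overnight excitation model with
\begin{equation}\label{eq-four}
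v_j(0)=\omega_j+\gamma_jv_{j-2}(1)+\delta_jv_{j-1}(1)+\alpha_jIV_{j-1}+\beta_j^+JV_{j-1}^++\beta_j^-JV_{j-1}^-,
\end{equation}
where $\omega_j>0$ and the other coefficients are nonnegative.
A coefficient that links a session outside $\{1,\ldots,n\}$ is zero.
\end{definition}

The coefficient $\gamma_j$ measures domestic persistence, while $\delta_j,\alpha_j,\beta_j^+,\beta_j^-$ measure contagion.
With $\beta_j(x)=x^2\{\beta_j^+\one(x>0)+\beta_j^-\one(x<0)\}$ and $b=b_{j-1}$, the kernel between consecutive sessions is
\begin{equation}\label{eq-kernel}
g_{j,j-1}(u,x)=\delta_je^{-b(1-u)}+\frac{\alpha_j}{b}\bigl(1-e^{-b(1-u)}\bigr)+\beta_j(x).
\end{equation}

\begin{definition}\label{def3}
Let $S=\{1,\ldots,n\}\times[0,1]\times\cX$.
The jumps follow a \emph{common factor model} if there is a random finite measure $\Xi$ on $S$ such that, given $\Xi$, $N$ is a Poisson process with mean measure $\Xi$.
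We denote the set of all such laws by $\cC_n$.
\end{definition}

In a common factor model, no jump has any effect on later jumps.
The factor may have long memory, breaks, and any dependence across markets and jump sizes.

We call a function a \emph{Laplace transform} on an open set if it is finite there and equals $\int e^{s^\top y}\lambda(dy)$ for a nonzero positive measure $\lambda$.

\begin{theorem}\label{thm1}
Consider an overnight excitation model.
\begin{enumerate}
\item[(a)] We have $P\in\cC_n$ if and only if there are constants $\omega_j,c_{ji}\ge0$ such that
\begin{equation}\label{eq-close}
v_j(0)=\omega_j+\sum_{i<j}c_{ji}v_i(1),\qquad j=1,\ldots,n,
\end{equation}
and the following function is a Laplace transform on $(0,\infty)^n$:
\[
G(s)=\prod_{j=1}^n\frac{\Gamma(s_j)}{\Gamma(\omega_j+\sum_{i<j}c_{ji}s_i)}.
\]
\item[(b)] If $P\in\cC_n$, then, for every $i$,
\[
\sum_{j>i}c_{ji}\le1\qquad\text{and}\qquad\sum_{j:\,c_{ji}>0}\Bigl(\frac{c_{ji}}{\omega_j+c_{ji}}\Bigr)^2\le\frac{\pi^2}{6}.
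\]
\item[(c)] Suppose that \eqref{eq-close} holds with nonnegative constants and $\sum_{j>i}c_{ji}\le1$ for every $i$. Then $P\in\cC_n$ if $\omega_j\ge\frac12\#\{i:c_{ji}>0\}$ for every $j$. The same conclusion holds for any intercepts if each $i$ has at most one $j$ with $c_{ji}>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
In the four-channel model with $\omega_j\ge1$ for all $j$, we have $P\in\cC_n$ if and only if
\[
\alpha_j=\beta_j^+=\beta_j^-=0\qquad\text{and}\qquad\delta_{j+1}+\gamma_{j+2}\le1\qquad\text{for all }j.
\]
\end{corollary}

The first inequality in Theorem \ref{thm1}(b) is a conservation law: a factor can divide a closing variance among later openings, but the shares add up to at most one.
The second inequality shows that some condition on the intercepts is needed, because it fails when a close feeds two openings whose intercepts are near zero.
Corollary \ref{cor1} covers one-way and two-way contagion.
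It also covers a structural break at which $\delta_j$ rises from zero to a positive value.
Thus, even a true break in contagion can have exactly the law of a common factor model.

\begin{remark}\label{rem-null}
The class $\cC_n$ is larger than it appears.
Suppose that both markets excite themselves as in \eqref{eq-day} and \eqref{eq-four}, with no contagion and $\gamma_j\le1$, and that an exogenous factor selects all of $a_j,b_j,\kappa_j,\omega_j,\gamma_j$.
Given the factor, the law is in $\cC_n$ by Theorem \ref{thm1}(c), and $\cC_n$ is closed under mixing.
Hence, the tests below keep their level under this form of domestic feedback.
\end{remark}

\section{Testing procedure}\label{SEC-3}

\subsection{The model setup}

In this section, $P$ is a four-channel model, $n\ge2$, and we observe $N$.
A test has level $\eta$ if its rejection probability is at most $\eta$ under every $Q\in\cC_n$.
Define
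\[
d_n=\inf_{Q\in\cC_n}\sup_A|P(A)-Q(A)|.
\]
Every test of level $\eta$ has power at most $\eta+d_n$ against $P$, even if it is designed with full knowledge of $P$.

\begin{assumption}\label{ass1}
For some $c_0\in(0,1)$, the following conditions hold for all $j$.
\begin{enumerate}
\item[(a)] $c_0\le a_j\le b_j\le1/c_0$, $\kappa_j\le1/c_0$, and $c_0\le\omega_j\le1/c_0$.
\item[(b)] $\gamma_j+\delta_j+\alpha_j+a_{j-1}\nu(\beta_j)\le1-c_0$.
\item[(c)] $\delta_{j+1}+\gamma_{j+2}\le1-c_0$. Furthermore, either all $\delta_j$ are zero or all $\omega_j$ are at least $1+c_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{ass1}(a) and (b) make the variance stable, although not necessarily stationary.
Assumption \ref{ass1}(c) is used only for the lower bound.
By Theorem \ref{thm1}(c), it ensures that $P\in\cC_n$ when all $\alpha_j$ and $\beta_j^\pm$ vanish, so that any evidence against a factor must come from these coefficients.
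\end{remark}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $c_0$ and $\nu$, and their values may differ between appearances.

\subsection{Limits of detection}

Let $\bar\alpha=\max_j\alpha_j$ and $\bar\beta=\max_j(\beta_j^++\beta_j^-)$.

\begin{theorem}\label{thm2}
Under Assumption \ref{ass1}, there are constants $c$ and $C$ such that $\bar\alpha+\bar\beta\le c(\log n)^{-3/2}$ implies
\[
d_n\le C\bigl\{n^{-1}+n^{1/2}\bar\beta^2(\log n)^3\bigr\}.
\]
\end{theorem}

\begin{remark}
If $\bar\beta=0$, then $d_n\le C/n$ for all $n$ up to $\exp(c\bar\alpha^{-2/3})$.
Thus, the number of sessions needed to detect contagion through integrated volatility exceeds every power of $1/\bar\alpha$ as $\bar\alpha\to0$.
Adding a jump channel with $\bar\beta=o\{n^{-1/4}(\log n)^{-3/2}\}$ still leaves $d_n\to0$.
In the proof, the logarithm of the factor is driven by L\'evy processes.
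We replace their small jumps by a quadrature rule with a node at zero.
This changes the likelihood by an exponentially small amount, but it releases a Gaussian component with variance of order $(\log n)^{-2}$.
Unlike the jumps, that component can be correlated with the next session in the direction of the integrated volatility.
\end{remark}

\subsection{Hypothesis tests for contagion}

We now test for contagion from the odd sessions to the even sessions; the other direction is symmetric.
We begin with the jump channels.
Choose $x_1>x_2>0>x_4>x_3$ in $\cX$.
Set $f(x_l)=(-1)^{l+1}/\nu(x_l)$ for $l=1,\ldots,4$, and set $f=0$ elsewhere.
Then
\begin{equation}\label{eq-f}
\nu(f)=0,\qquad\nu(f\beta_j)=(x_1^2-x_2^2)\beta_j^++(x_3^2-x_4^2)\beta_j^-.
\end{equation}
For even $j\le n$, let
\begin{align*}
U_j&=\Bigl(\int f\,dN_{j-1}-n^{-1/4}|N_j|\Bigr)^2-\int f^2\,dN_{j-1}-n^{-1/2}|N_j|,\\
X_j&=(1+|N_{j-1}|+|N_j|)^4,
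\end{align*}
and define $\mathcal W_n=\sum_jU_j/(\sum_jX_j)^{1/2}$, where both sums run over even $j$.
Given a common factor, the mean of $U_j$ is a square.
Contagion through jump variation makes this mean negative.

\begin{theorem}\label{thm3}
For each $\eta\in(0,1)$, there is a constant $t$, depending only on $\eta$ and $\nu$, such that rejecting when $\mathcal W_n<-t$ has level $\eta$ for every $n\ge2$.
Under Assumption \ref{ass1}(a) and (b), there is a constant $C_\eta$, depending only on $\eta$, $c_0$, and $\nu$, such that this test has power at least $1-\eta$ whenever
\[
\beta_j^++\beta_j^-\ge C_\eta n^{-1/4}\qquad\text{for all even }j\le n.
\]
\end{theorem}

The statistic uses $\nu$, but none of the dynamic coefficients.
A wrong choice of $\nu$ does not affect its level.
For integrated volatility, we have the following counterpart of Theorem \ref{thm2}.

\begin{theorem}\label{thm4}
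Let $\eta\in(0,1)$.
Under Assumption \ref{ass1}(a) and (b), there is a constant $C_\eta$, depending only on $\eta$, $c_0$, and $\nu$, with the following property.
If
\[
\alpha_j\ge C_\eta(\log n)^{-1/5}\qquad\text{for all even }j\le n,
\]
then there is a test of level $\eta$, constructed from the coefficients of $P$, with power at least $1-\eta$ against $P$.
\end{theorem}

\begin{remark}
The test in Theorem \ref{thm4} counts rare configurations of nearly simultaneous jumps, and it is not meant for practical use.
Its role is to show that the logarithmic scale in Theorem \ref{thm2} is the correct one.
\end{remark}

\section{Conclusions}\label{SEC-4}

We compared overnight contagion with the class of all common factor models for jumps.
Under the conditions of Theorems \ref{thm1}--\ref{thm4}, transmission of the closing variance cannot be detected, transmission of integrated volatility is detected at a logarithmic rate, and transmission of signed jump variation is detected at the rate $n^{-1/4}$ up to a logarithmic factor.
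In this model, therefore, the two channels that \citet{oh2021} found before and during the trade war differ greatly in how much evidence they can provide against a common factor.

We make no empirical claim about those markets.
In the model of \citet{oh2021}, the state drives a Brownian component and the jumps have constant intensity, so our theorems do not apply to it directly.
An observed diffusion that is independent of the jumps would not alter our bounds, but one whose volatility reveals $v_j$ would add information.
Microstructure noise, domestic excitation that depends on the jump size, and the exact logarithmic exponents remain open.

\appendix

\section{Proofs}

A \emph{site} is a point $z=(j,u,x)\in S$, and sites are ordered in time by $(j,u)$.
We write $dz$ for the measure $du\,\nu(dx)$ on each session.
A \emph{configuration} $\bz$ is a finite collection of sites.
A function of $\bz$ is \emph{affine} if it equals $y_0+\sum_{z\in\bz}y_1(z)$ for a bounded measurable $y_1$.
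By \eqref{eq-day} and \eqref{eq-night}, each $v_j(u)$ is affine with $y_0>0$ and $y_1\ge0$.

The likelihood, or Janossy density, of $P$ is the product of the intensities at the jumps multiplied by $\exp(-\sum_ja_jIV_j)$ \citep[Section 7.3]{daley2003}.
The exponent is affine.
Hence, the likelihood is
\begin{equation}\label{eq-lik}
\ell_0\,M(\bz)\prod_{z\in\bz}\phi(z),\qquad M(\bz)=\prod_{(j,u,x)\in\bz}v_j(u-),
\end{equation}
where $\ell_0$ is the probability of no jump and $\phi$ is positive and continuous.
Let $\psi=\Gamma'/\Gamma$.
At a jump, $\log\Gamma(v_j)$ increases by $\log v_j(u-)$.
Between jumps, its derivative is $(\kappa_j-b_jv_j)\psi(v_j)$.
Therefore,
\begin{equation}\label{eq-M}
M=\prod_{j=1}^n\frac{\Gamma(v_j(1))}{\Gamma(v_j(0))}\exp\int_0^1\Psi_j(v_j(u))\,du,\qquad\Psi_j(v)=(b_jv-\kappa_j)\psi(v).
\end{equation}

We call $F$ a \emph{moment function} if $F$ is bounded on configurations with one site and
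\[
F(\bz)=\int\prod_{z\in\bz}\xi(z)\,d\Pi
\]
for a finite measure $\Pi$ and a jointly measurable field $\xi\ge0$.
We call a function $\Psi$ on $(0,\infty)$ a \emph{L\'evy exponent with measure $\mu$} if $\Psi''(v)=\int_{[0,\infty)}e^{-vx}\mu(dx)$ and $\mu\ge0$.
Finally, $\Poi_\Xi$ is the Poisson law with mean measure $\Xi$.

\subsection{Proof of Theorem \ref{thm1}}

\begin{lemma}\label{lem-mom}
\begin{enumerate}
\item[(a)] Products of moment functions are moment functions. If $y$ is a vector of affine functions and $L$ is a Laplace transform on an open set containing the closure of its range, then $L(y)$ is a moment function.
\item[(b)] If $\Psi$ is a L\'evy exponent, then $e^{\Psi}$ is a Laplace transform on $(0,\infty)$, and $\exp\int_0^1\Psi(v_j(u))du$ is a moment function.
\item[(c)] If $y$ is affine and $K$ is a continuous positive semidefinite kernel on $S$, then $\exp\{y(\bz)+\frac12\sum_{z,z'\in\bz}K(z,z')\}$ is a moment function.
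\item[(d)] If $F$ is a moment function, then the measure with likelihood $\ell_0F\prod\phi$ equals $\int\Poi_\Xi\,m(d\Xi)$ for a positive measure $m$ on the finite measures on $S$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-mom}.}
For products, multiply the fields on the product space.
If $L(s)=\int e^{s^\top t}\lambda(dt)$, take $\xi(z)=e^{y_1(z)^\top t}$ and $d\Pi=e^{y_0^\top t}\lambda(dt)$.
This proves (a).
For (b), two integrations give
\[
\Psi(1+\theta)-\Psi(1)=\Psi'(1)\theta+\int\frac{e^{-\theta x}-1+\theta x}{x^2}\,e^{-x}\mu(dx),\qquad\theta>-1,
\]
where the fraction is $\theta^2/2$ at $x=0$.
By the L\'evy--Khintchine formula, this is $\log Ee^{\theta Z_1}$ for a L\'evy process $Z$.
Thus, $e^\Psi$ is a Laplace transform, and
\[
\exp\int_0^1\Psi(v_j(u))\,du=e^{\Psi(1)}E\exp\int_0^1\{v_j(u)-1\}\,dZ_u.
\]
The last integral can be defined pathwise by integration by parts, and it is affine in $\bz$.
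This proves (b).
For (c), take $\xi=\exp(y_1+W)$, where $W$ is a measurable centered Gaussian field with covariance $K$.
For (d), let $\Xi(dz)=\phi(z)\xi(z)dz$, which is finite $\Pi$-almost everywhere.
The likelihood of $\Poi_\Xi$ is $e^{-\Xi(S)}\prod\phi\xi$, so we mix with the weight $\ell_0e^{\Xi(S)}d\Pi$.
$\blacksquare$

\begin{lemma}\label{lem-gamma}
The following functions are L\'evy exponents, and their measures have densities with the stated lower bounds on $[0,1]$:
\begin{enumerate}
\item[(a)] $\Psi_j$, with the bound $b_j/2$;
\item[(b)] $\log\Gamma(s)-\sum_l\log\Gamma(\frac12+c_ls)$ for $c_l\ge0$ and $\sum_lc_l\le1$, with the bound $1-\sum_lc_l$;
\item[(c)] $\log\Gamma(s)-\log\Gamma(\vartheta+\gamma s)$ for $\vartheta\ge0$, $\gamma\in[0,1]$, and $\vartheta+\gamma>0$, with the bound $(1-\gamma)/4$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-gamma}.}
We use $\psi'(s)=\int_0^\infty e^{-sx}x(1-e^{-x})^{-1}dx$.
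Let $h(x)=\{x/(2\sinh(x/2))\}^2$, which exceeds $1/2$ on $[0,2]$.
Integration by parts shows that the density for $\Psi_j$ is $b_jh(x)+\kappa_jx^2/(1-e^{-x})$.
This gives (a).
For $\gamma>0$, the density for $\log\Gamma(\vartheta+\gamma s)$ is $xe^{-\vartheta x/\gamma}/(1-e^{-x/\gamma})$, and for $\gamma=0$ it is zero.
When $\vartheta=1/2$, it equals $x/\{2\sinh(x/(2\gamma))\}\le\gamma$.
Since $x/(1-e^{-x})\ge1$, we obtain (b).
In (c), the case $\gamma=0$ is clear.
Otherwise, the density is at least
\[
\frac{x}{1-e^{-x}}-\frac{x}{1-e^{-x/\gamma}}=\int_\gamma^1h(x/t)\,dt\ge0.
\]
For $x\le1$, the range $t\ge(1+\gamma)/2$ contributes at least $(1-\gamma)/4$.
$\blacksquare$

\medskip
We now turn to necessary conditions.
Fix finitely many sites $z_l=(j_l,u_l,x_l)$ in strictly increasing time order, and place $m_l$ jumps at $z_l$.
The state just before these jumps is $y_l=r_l+\sum_{i<l}K_{li}m_i$, for constants $r_l>0$ and $K_{li}\ge0$.
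Define
\begin{equation}\label{eq-Mm}
M(\bmm)=\prod_l\frac{\Gamma(y_l+m_l)}{\Gamma(y_l)}.
\end{equation}
For a polynomial $p=\sum p_{\bmm}\xi^{\bmm}$, let $\cM[p]=\sum p_{\bmm}M(\bmm)$ and $\|p\|=\sum|p_{\bmm}|$.
Take disjoint windows $J_l=\{j_l\}\times I_l\times\{x_l\}$, where $I_l\subset[0,1]$ is an interval of length $h$ containing $u_l$.
Let $A_{\bmm}$ be the event that each $J_l$ contains $m_l$ jumps and that there is no other jump.
With $\phi_l=\phi(z_l)\nu(x_l)$, continuity and \eqref{eq-lik} give, as $h\to0$,
\begin{equation}\label{eq-window}
P(A_{\bmm})=\ell_0M(\bmm)\prod_l\frac{(\phi_lh)^{m_l}}{m_l!}\,\{1+o(1)\},
\qquad
\Poi_\Xi(A_{\bmm})=e^{-\Xi(S)}\prod_l\frac{\Xi(J_l)^{m_l}}{m_l!}.
\end{equation}

\begin{lemma}\label{lem-nec}
If $P\in\cC_n$, there is a nonnegative random vector $\xi$ with $E\xi^{\bmm}=M(\bmm)$ for all $\bmm$. In particular, $\cM[p]\ge0$ whenever $p$ is the square of a real polynomial.
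\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-nec}.}
We have $\ell_0=Ee^{-\Xi(S)}$.
Reweight the law of $\Xi$ by $e^{-\Xi(S)}/\ell_0$.
By \eqref{eq-window}, the moments of the vector with entries $\Xi(J_l)/(\phi_lh)$ then converge to $M(\bmm)$.
These vectors are tight, and all their monomials are uniformly integrable.
Any weak limit point has the required moments.
$\blacksquare$

\medskip
The next lemma constructs a square that violates this condition.
We keep track of its size for use in Theorem \ref{thm4}.

\begin{lemma}\label{lem-cert}
Fix $i<j$, and consider the sites $(i,l/k,x_l)$, $l=0,\ldots,k$, followed by one site at time $0$ of session $j$.
Let
\[
g_l=g_{ji}(l/k,x_l),\qquad\rho=e^{-b_i/k},\qquad V=\sum_{l<k}|g_l-\rho g_{l+1}|.
\]
Let $B$ be an upper bound for $b_i,\kappa_i,w_i,1/w_i,w_j$, and $g_{ji}$.
There is a constant $C_*$, depending only on $B$, with the following property.
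If $D\ge2$ is an integer, $k\ge D^{C_*D}$, and $V\ge C_*D^{-1/2}$, then there is a square $p$ of degree at most $2D$ such that
\[
\cM[p]\le-1\qquad\text{and}\qquad\|p\|\le k^2D^{C_*D}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-cert}.}
In this proof, constants depend only on $B$.
Write $b=b_i$, $\kappa=\kappa_i$, and $\varpi=\kappa(1-\rho)/b$.

\emph{Step 1: a Markov chain.}
Let $\xi_0$ be gamma with shape $w_i$ and unit scale, and define the transitions by
\[
E[e^{-t\xi_{l+1}}\mid\xi_l]=(1+t)^{-\varpi}\exp[-\xi_l\{(1+t)^\rho-1\}].
\]
This is the law of a gamma variable plus an independent tempered stable variable.
The transition maps the gamma law with shape $s$ to the one with shape $\rho s+\varpi$, as in the gamma filter of \citet{pre2026}.
Multiplying the gamma density with shape $s$ by $\xi^m$ gives $\Gamma(s+m)/\Gamma(s)$ times the density with shape $s+m$.
These two operations reproduce \eqref{eq-day}, so $\cM[q]=Eq$ for every polynomial $q$ in $\xi_0,\ldots,\xi_k$.
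Each $\xi_l$ is gamma with shape in $[c,C]$.

Let $\xi_*$ be the formal variable of the last site, and let $\cD=\sum_lg_l\xi_l\partial_l$, where $\partial_l=\partial/\partial\xi_l$.
The state at the last site is $w_j+\sum_lg_lm_l$.
Hence, $\cM[(\xi_*-w_j)q]=E\cD q$ and $\cM[(\xi_*-w_j)^2]=w_j$.
It follows that
\begin{equation}\label{eq-square}
\cM[(\xi_*-w_j+q)^2]=w_j+2E\cD q+Eq^2.
\end{equation}

\emph{Step 2: moments of the increments.}
Let $\zeta_l=\xi_{l+1}-\xi_l$ and $\Lambda_y(t)=\{by(1+t)-\kappa\}\log(1+t)$.
For complex $|t|\le1/2$, we have
\[
\log E[e^{-t\zeta_l}\mid\xi_l=y]=k^{-1}\Lambda_y(t)+k^{-2}\{R_0(t)+yR_1(t)\},
\]
where $R_0$ and $R_1$ are analytic and bounded by $C$.
By Cauchy's estimates, the $r$th conditional cumulant is a polynomial in $y$ of degree at most one and norm at most $C2^rr!/k$.
It differs from $k^{-1}(-1)^r\Lambda_y^{(r)}(0)$ by at most $C2^rr!/k^2$ in norm.
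A moment of order $r$ is a sum of at most $r^r$ products of cumulants, of which only one has a single factor.
Thus, for $1\le r\le2D$, $E[\zeta_l^r\mid\xi_l=y]$ is a polynomial of degree at most $r$ and norm at most $D^{CD}/k$, and
\begin{equation}\label{eq-incr}
\bigl\|E[\zeta_l^r\mid\xi_l=y]-k^{-1}(-1)^r\Lambda_y^{(r)}(0)\bigr\|\le D^{CD}k^{-2}.
\end{equation}
Since $\Lambda_y''(t)=by/(1+t)+\kappa/(1+t)^2$, we have, for $r\ge2$,
\begin{equation}\label{eq-Lam}
(-1)^r\Lambda_y^{(r)}(0)=\int_0^\infty x^{r-2}(by+\kappa x)e^{-x}dx.
\end{equation}
We also note that $E\zeta_l^2\le C/k$ and that $E\xi_l^r\le D^{CD}$ for $r\le2D$.

\emph{Step 3: the polynomial.}
The Laguerre polynomials $L_r$ are orthonormal for $e^{-x}dx$ and satisfy $L_r(0)=1$ and $\|L_r\|\le2^r$.
Let $\chi(x)=xD^{-1}\sum_{r=0}^{D-1}L_r(x/2)$.
Then
\[
\chi(0)=0,\qquad\chi'(0)=1,\qquad\|\chi\|\le2^D,\qquad\int_0^\infty\{\chi(x)/x\}^2e^{-x/2}dx=2/D.
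\]
Let $\bar\chi(y)=E[\chi(\zeta_l)\mid\xi_l=y]$, a polynomial of degree at most $D$ and norm at most $D^{CD}/k$.
The polynomials $q_l=\chi(\zeta_l)-\bar\chi(\xi_l)$ are martingale differences.
If $C_*$ is large, Step 2 yields
\begin{align*}
Eq_l^2&\le E\chi(\zeta_l)^2\le\frac Ck\int_0^\infty\Bigl\{\frac{\chi(x)}{x}\Bigr\}^2e^{-x/2}dx+\frac{D^{CD}}{k^2}\le\frac{C}{kD},\\
E[\xi_l\partial_lq_l]&=-E[\xi_l\chi'(\zeta_l)]-E[\xi_l\bar\chi'(\xi_l)]\le-E\xi_l+\frac{D^{CD}}{k}\le-c,
\end{align*}
where the first line uses \eqref{eq-incr} and \eqref{eq-Lam}.
By \eqref{eq-Mm}, $E[\xi_l^r\xi_{l+1}^{r'+1}]=(E\xi_{l+1}+\rho r+r')E[\xi_l^r\xi_{l+1}^{r'}]$.
Applying this to each monomial of $q_l$, and using $E[q_l\mid\xi_l]=0$, we obtain
\[
E[(\rho\xi_l\partial_l+\xi_{l+1}\partial_{l+1})q_l]=E[(\xi_{l+1}-E\xi_{l+1})q_l]=E[\zeta_lq_l].
\]
Therefore,
\[
E\cD q_l=(g_l-\rho g_{l+1})E[\xi_l\partial_lq_l]+g_{l+1}E[\zeta_lq_l],\qquad|E[\zeta_lq_l]|\le\frac{C}{k\sqrt D}.
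\]
Take $q=\sqrt D\sum_{l<k}\operatorname{sgn}(g_l-\rho g_{l+1})q_l$ and $p=(\xi_*-w_j+q)^2$.
Then $Eq^2\le C$ and $E\cD q\le C-c\sqrt D\,V$.
By \eqref{eq-square}, $\cM[p]\le-1$ for large $C_*$.
The bound on $\|p\|$ follows from $\|q\|\le kD^{CD}$.
$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.}
Consider (a).
If \eqref{eq-close} holds, then \eqref{eq-M} becomes
\[
M=G(v_1(1),\ldots,v_n(1))\prod_j\exp\int_0^1\Psi_j(v_j(u))\,du.
\]
If $G$ is a Laplace transform, Lemmas \ref{lem-mom} and \ref{lem-gamma}(a) show that $P=\int\Poi_\Xi\,m(d\Xi)$.
Comparing total masses shows that $m$ is a probability, so $P\in\cC_n$.

Conversely, suppose that $P\in\cC_n$.
Fix $i<j$, a rational $u\in[0,1)$, and $x,x'\in\cX$.
In Lemma \ref{lem-cert}, take a grid that contains $u$, with size $x$ at $u$ and size $x'$ elsewhere.
Telescoping gives
\[
|g_{ji}(u,x)-e^{-b_i(1-u)}g_{ji}(1,x')|\le V.
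\]
By Lemmas \ref{lem-nec} and \ref{lem-cert}, $V<C_*D^{-1/2}$ once the grid is fine enough.
Letting $D\to\infty$ and using continuity, we find that $g_{ji}(u,x)$ is a constant multiple of $e^{-b_i(1-u)}$ that does not depend on $x$.
By \eqref{eq-day},
\[
\int e^{-b_i(1-u)}N_i(du,dx)=v_i(1)-e^{-b_i}v_i(0)-\kappa_i(1-e^{-b_i})/b_i.
\]
Induction on $j$ now gives \eqref{eq-close} with real constants.
These constants are unique, since the vectors $(v_1(1),\ldots,v_n(1))$ affinely span $\mathbb R^n$.

Next, apply Lemma \ref{lem-nec} to $2n$ sites, one at each opening and one at each close.
We extend the identity $E\xi^{\bmm}=M(\bmm)$ from positive integers to $[1,\infty)^{2n}$, one coordinate at a time.
We use Carlson's theorem \citep[Section 5.8]{titchmarsh1939}: a function that is analytic on $\operatorname{Re}t\ge1$, is $O(e^{\lambda|t|})$ there for some $\lambda<\pi$, and vanishes at the positive integers is zero.
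Fix all coordinates but one at values for which the identity is already known.
Let $F_1(t)$ and $F_2(t)$ be its left and right sides as functions of the remaining coordinate.
By \eqref{eq-Mm} and Stirling's formula, $F_2(t)/\Gamma(t)$ is polynomially bounded on $\operatorname{Re}t\ge1$.
With $x=\operatorname{Re}t$, we have
\[
|F_1(t)|\le F_2(\lfloor x\rfloor)+F_2(\lfloor x\rfloor+1)\le Cx^C\Gamma(x),\qquad\frac{\Gamma(x)}{|\Gamma(t)|}\le\{\cosh(\pi\operatorname{Im}t)\}^{1/2},
\]
where $C$ may depend on the model and on the fixed coordinates.
Thus, Carlson's theorem applies to $(F_1-F_2)/\Gamma$, and $F_1=F_2$.

It follows that $M(\bmm)$ is a Laplace transform on $(1,\infty)^{2n}$, namely that of $\log\xi$ on the event that all entries of $\xi$ are positive.
Let $o_j$ and $s_j$ be the states just after the jumps at the opening and the close of session $j$.
The map $\bmm\mapsto(o,s)$ is affine and unitriangular, and
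\begin{equation}\label{eq-os}
M(\bmm)=G(s)\prod_j\frac{\Gamma(o_j)}{\Gamma\bigl(e^{-b_j}o_j+\kappa_j(1-e^{-b_j})/b_j\bigr)}.
\end{equation}
Since $1/\Gamma$ is entire, the right side is real analytic on $(0,\infty)^{2n}$.
It is a Laplace transform on a nonempty open subset.
By Landau's theorem \citep[Chapter II, Section 5]{widder1941}, the Laplace transform of a positive measure on $\mathbb R$ is singular at each finite endpoint of its interval of convergence.
Applying this along segments that start in the open subset, we see that the representation holds on the whole orthant.
In particular, \eqref{eq-os} is positive there, so $\omega_j+\sum_ic_{ji}s_i$ has no zero on $(0,\infty)^n$.
This function is positive at some point, and hence everywhere.
Thus, $\omega_j,c_{ji}\ge0$.
Setting all $o_j=1$ shows that $G$ is a Laplace transform.

Consider (b).
Convexity of $\log G$ gives $\psi'(s_i)\ge\sum_jc_{ji}^2\psi'(\omega_j+\sum_lc_{jl}s_l)$.
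Multiplying by $s_i$ and letting $s_i\to\infty$ gives the first inequality.
For the second, set $s_i=1$, let the other coordinates tend to zero, and use $\psi'(1)=\pi^2/6$ and $\psi'(x)\ge x^{-2}$.

Consider (c).
Let $\vartheta=1/2$ in the first case and $\vartheta=0$ in the second.
Then
\[
G(s)=\prod_j\frac{\prod_{i:c_{ji}>0}\Gamma(\vartheta+c_{ji}s_i)}{\Gamma(\omega_j+\sum_ic_{ji}s_i)}\ \prod_i\frac{\Gamma(s_i)}{\prod_{j:c_{ji}>0}\Gamma(\vartheta+c_{ji}s_i)}.
\]
Dirichlet's integral shows that $\prod_l\Gamma(t_l)/\Gamma(\sum_lt_l)$ is a Laplace transform on the positive orthant.
Each nonconstant factor in the first product is a multiple of such a function, with the extra argument $\omega_j-\vartheta\#\{i:c_{ji}>0\}$ if this is positive.
Each factor in the second product is a Laplace transform by Lemmas \ref{lem-gamma} and \ref{lem-mom}(b).
Hence, $G$ is a Laplace transform, and (a) applies.
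$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor1}.}
Under \eqref{eq-close}, the kernel \eqref{eq-kernel} must be a multiple of $e^{-b(1-u)}$.
This means that $\alpha_j/b+\beta_j(x)=0$ for all $x$, so $\alpha_j=\beta_j^\pm=0$.
Then $c_{j,j-1}=\delta_j$ and $c_{j,j-2}=\gamma_j$, and the claim follows from Theorem \ref{thm1}(b) and (c).
$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

Let $\cG_R$ be the set of configurations with at most $R$ jumps in each session.

\begin{lemma}\label{lem-tail}
Under Assumption \ref{ass1}(a) and (b), we have $E\exp[c\{v_j(0)+v_j(1)+|N_j|\}]\le C$ for all $j$.
Moreover, for $R\ge1$, we have $c\le v_j(u)\le CR$ on $\cG_R$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-tail}.}
Given $\cF_{j-1}$, session $j$ is a Poisson cluster process \citep{hawkes1974}.
The mean number of clusters is at most $C\{1+v_j(0)\}$.
Each cluster size is dominated by a Yule process of rate $a_j$ at time one, which has a geometric law.
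Let $W$ be an $\cF_{j-1}$-measurable variable plus the sum, over the jumps of session $j$, of a function with values in $[0,C]$.
The exponential formula for Poisson processes gives, for $0\le\theta\le c$,
\begin{equation}\label{eq-cluster}
\log E[e^{\theta W}\mid\cF_{j-1}]\le\theta E[W\mid\cF_{j-1}]+C\theta^2\{1+v_j(0)\}.
\end{equation}
Since $a_j\le b_j$, we also have $E[v_j(u)\mid\cF_{j-1}]\le v_j(0)+\kappa_j$.

Write $v_j(0)=\omega_j+W_1+W_2$ with $W_2=\gamma_jv_{j-2}(1)$, and set $p_2=\gamma_j+c_0/2$ and $p_1=1-p_2$.
Both weights are at least $c_0/2$.
By Assumption \ref{ass1}(b),
\[
E[W_l/p_l\mid\cF_{j-l-1}]\le(1-c_0/2)v_{j-l}(0)+C,\qquad l=1,2,
\]
where terms from sessions before the first are zero.
Fix a small $\theta>0$, and let $e_j=\log Ee^{\theta v_j(0)}$.
H\"older's inequality, \eqref{eq-cluster}, and Jensen's inequality give $e_j\le C+(1-c_0/4)\max(e_{j-1},e_{j-2})$.
Thus, $e_j\le C$, and one more application of \eqref{eq-cluster} proves the first claim.

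On $\cG_R$, we have $\omega_je^{-b_j}\le v_j(u)\le v_j(0)+\kappa_j+R$.
By \eqref{eq-four}, $v_j(0)\le(1-c_0)\max_{i<j}v_i(0)+CR$, which proves the second claim.
$\blacksquare$

\begin{lemma}\label{lem-quad}
Let $\Psi$ be a L\'evy exponent whose measure has density at least $c_1\in(0,1]$ on $[0,1]$.
For an integer $K\ge1$, set $\sigma^2=c_1/\{4K(4K+1)\}$.
Then there is a L\'evy exponent $\widetilde\Psi$ such that
\[
|\Psi(v)-\widetilde\Psi(v)-\sigma^2v^2/2|\le e^{-K},\qquad0<v\le K.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-quad}.}
The Gauss--Lobatto rule on $[0,1]$ with $k$ nodes has positive weights, is exact up to degree $2k-3$, and gives the weight $1/\{k(k-1)\}$ to the node $0$ \citep[Section 2.7]{davis1984}.
Take $k=4K+1$.
In the measure of $\Psi$, replace the part $c_1\one_{[0,1]}dx$ by $c_1$ times this rule.
By Taylor's formula for $e^{-vx}$, this changes $\Psi''(v)$ by at most $2K^{8K}/(8K)!\le2e^{-8K}$ for $v\le K$.
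Keep the value and the first derivative at $v=1$.
The function then changes by at most $K^2e^{-8K}\le e^{-K}$.
The new measure has an atom of mass $\sigma^2$ at zero, so subtracting $\sigma^2v^2/2$ leaves a L\'evy exponent.
$\blacksquare$

\begin{lemma}\label{lem-recip}
Let $\omega\in[c_0/2,1/c_0]$ and $\tau\ge C$.
There is a Laplace transform $L$ on $\mathbb R$ such that
\[
\bigl|L(y)e^{-\tau^2y^2/2}\,\Gamma(\omega+y)-1\bigr|\le Ce^{-c\tau^2},\qquad0\le y\le c_0/8.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-recip}.}
The function $F(y)=1/\Gamma(\omega+y)$ is entire, and $|F(y)|\le Ce^{|y|^2}$.
Let $Z$ and $Z'$ be independent standard normal variables, and define $F_\tau(y)=EF(y+\mathrm iZ/\tau)$, which is real for real $y$.
The law of $Z'+\mathrm iZ$ is rotation invariant, so the mean value property gives $EF_\tau(y+Z'/\tau)=F(y)$.
As $\tau\to\infty$, $F_\tau\to F$ uniformly on $I=[-c_0/4,c_0/4]$ and uniformly in $\omega$.
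Since $F\ge c$ on $I$, we have $F_\tau>0$ on $I$ for $\tau\ge C$.
Hence,
\[
L(y)=\frac{\tau}{\sqrt{2\pi}}\int_Ie^{\tau^2xy-\tau^2x^2/2}F_\tau(x)\,dx
\]
is a Laplace transform, and $L(y)e^{-\tau^2y^2/2}=E[F_\tau(y+Z'/\tau)\one(y+Z'/\tau\in I)]$.
By the Cauchy--Schwarz inequality, this differs from $F(y)$ by at most $C\{\Pr(|Z'|>c_0\tau/8)\}^{1/2}$ when $0\le y\le c_0/8$.
$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.}
Let $R=8\lceil A\log n\rceil$, where the constant $A$ is large enough that every term of the form $ne^{-cR}$ below is at most $1/n$.
Since $d_n\le1$, we may assume that $n^{-1}+n^{1/2}\bar\beta^2R^3$ is smaller than any given constant.

\emph{Step 1: factorization.}
Let $\vartheta=1/2$ if all $\omega_j\ge1+c_0$, and let $\vartheta=c_0/4$ otherwise.
Then $\omega_j'=\omega_j-2\vartheta\ge c_0/2$.
Put $s_j=v_j(1)$ and $y_j=\alpha_jIV_{j-1}+\int\beta_j\,dN_{j-1}$, and define
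\begin{align*}
\Phi_j(s)&=\log\Gamma(s)-\log\Gamma(\vartheta+\delta_{j+1}s)-\log\Gamma(\vartheta+\gamma_{j+2}s),\\
B_j&=\Gamma(\vartheta+\gamma_js_{j-2})\,\Gamma(\vartheta+\delta_js_{j-1})\,\Gamma(\omega_j'+y_j)/\Gamma(v_j(0)).
\end{align*}
The three arguments in the numerator of $B_j$ add up to $v_j(0)$.
Thus, $B_j$ is a moment function, by Dirichlet's integral and Lemma \ref{lem-mom}(a).
From \eqref{eq-M}, with the boundary factors $\Gamma(\vartheta)$ cancelling, we have
\begin{equation}\label{eq-fact}
M=\prod_{j=1}^n\frac{B_j}{\Gamma(\omega_j'+y_j)}\exp\Bigl\{\Phi_j(s_j)+\int_0^1\Psi_j(v_j)\,du\Bigr\}.
\end{equation}
By Lemma \ref{lem-gamma} and Assumption \ref{ass1}(c), all $\Phi_j$ and $\Psi_j$ satisfy the hypothesis of Lemma \ref{lem-quad} with one constant $c_1$.
Apply that lemma with an integer $K\in[R,CR]$ that bounds all states on $\cG_R$.
This gives L\'evy exponents $\widetilde\Phi_j$ and $\widetilde\Psi_j$ and a variance $\sigma^2\ge cR^{-2}$.
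On $\cG_R$, we also have $0\le y_j\le C(\bar\alpha+\bar\beta)R\le c_0/8$, if the constant $c$ in the theorem is small.
Apply Lemma \ref{lem-recip} to $\omega_j'$ with $\tau^2=CR$, where $C$ is large enough that the error is at most $e^{-R}$.
This gives Laplace transforms $L_j$.

\emph{Step 2: a positive quadratic form.}
Let $D_j=\int\{\beta_j-\nu(\beta_j)\}\,dN_{j-1}$, and define
\[
\cQ=\sum_{j=1}^n\Bigl\{\sigma^2s_j^2+\sigma^2\int_0^1v_j^2\,du+4\tau^2D_j^2-\tau^2y_j^2\Bigr\}.
\]
This is an affine function plus a double sum, over the sites of $\bz$, of a continuous kernel.
We claim that the kernel is positive semidefinite.
By \eqref{eq-day} and \eqref{eq-four},
\begin{align*}
y_j&=\alpha_jIV_{j-1}+\nu(\beta_j)|N_{j-1}|+D_j,\\
|N_j|&=s_j-(\omega_j+\gamma_js_{j-2}+\delta_js_{j-1}+y_j)+b_jIV_j-\kappa_j.
\end{align*}
Let a dot denote the linear part of an affine function, evaluated at a finite signed combination of sites.
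Let $|\cdot|_2$ be the Euclidean norm over $j$, and set $\Sigma^2=\sum_j(\dot s_j^2+\int_0^1\dot v_j^2\,du)$.
The two identities imply
\[
|\dot y|_2\le C(\bar\alpha+\bar\beta)\Sigma+C\bar\beta|\dot y|_2+|\dot D|_2.
\]
When $C\bar\beta\le1/4$, this gives $|\dot y|_2^2\le C(\bar\alpha+\bar\beta)^2\Sigma^2+4|\dot D|_2^2$.
The quadratic part of $\cQ$ is therefore at least $\{\sigma^2-C\tau^2(\bar\alpha+\bar\beta)^2\}\Sigma^2$.
This is nonnegative if $\bar\alpha+\bar\beta\le cR^{-3/2}$, which holds under the hypothesis of the theorem.

\emph{Step 3: comparison of likelihoods.}
Let $\varsigma_j^2$ be the variance of $\beta_j$ under $\nu$.
By Lemma \ref{lem-mom} and Step 2,
\[
\widetilde M=e^{\cQ/2}\prod_{j=1}^nB_jL_j(y_j)\exp\Bigl\{\widetilde\Phi_j(s_j)+\int_0^1\widetilde\Psi_j(v_j)\,du-2\tau^2\varsigma_j^2|N_{j-1}|\Bigr\}
\]
is a moment function.
Hence, the measure $\widetilde P$ with likelihood $\ell_0\widetilde M\prod\phi$ equals $\int\Poi_\Xi\,m(d\Xi)$, where $m$ is positive but possibly infinite.
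By \eqref{eq-fact} and Step 1, we have on $\cG_R$
\[
|\log(\widetilde M/M)-H|\le Cne^{-R},\qquad H=2\tau^2\sum_j\bigl(D_j^2-\varsigma_j^2|N_{j-1}|\bigr)\one(|N_{j-1}|\le R).
\]
Under $P$, given $\cF_{j-2}$ and the jump times of session $j-1$, the sizes in that session are independent with law $\nu$.
Thus, $H$ is a sum of martingale differences bounded by $C\bar\beta^2R^3$.
With $\varepsilon=Cn^{1/2}\bar\beta^2R^3$, Hoeffding's lemma gives $Ee^{2H}\le e^{2\varepsilon^2}$, while Jensen's inequality gives $Ee^H\ge1$.
Therefore, $E(e^H-1)^2\le C\varepsilon^2$, and
\begin{equation}\label{eq-local}
|\widetilde P-P|(\cG_R)\le\varepsilon_1:=C(\varepsilon+ne^{-R}).
\end{equation}

\emph{Step 4: normalization.}
Let $\Xi_j$ be the mass that $\Xi$ gives to session $j$.
Write $\widetilde P=\widetilde P_1+\widetilde P_2$, where $\widetilde P_1$ is the part of the mixture with $\max_j\Xi_j\le R/2$.
For such $\Xi$, the Poisson tail bound gives $\Poi_\Xi(\cG_R)\ge1-ne^{-cR}$.
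By \eqref{eq-local}, the total mass of $\widetilde P_1$ is at most $(1+\varepsilon_1)/(1-ne^{-cR})$.

If instead $\Xi_j>R/2$ for some $j$, the Poisson probabilities of $|N_j|$ at least double at each step from $0$ to $R/4$.
Since the sessions are independent under $\Poi_\Xi$, we obtain $\Poi_\Xi(\cG_{R/8})\le2^{-R/8}\Poi_\Xi(\cG_R)$.
Thus, $\widetilde P_2(\cG_{R/8})\le2^{-R/8}(1+\varepsilon_1)$.
Lemma \ref{lem-tail} gives $P(\cG_{R/8})\ge1-Cne^{-cR}$.
For every event $F$, it follows that
\[
\widetilde P_1(F)\ge\widetilde P(F\cap\cG_{R/8})-\widetilde P_2(\cG_{R/8})\ge P(F)-C(\varepsilon_1+ne^{-cR}).
\]
Dividing $\widetilde P_1$ by its total mass gives a law $Q\in\cC_n$ with $Q(F)\ge P(F)-C(\varepsilon+n^{-1})$ for all $F$.
Taking complements gives the reverse inequality.
$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}

\noindent\textbf{Proof of Theorem \ref{thm3}.}
All sums run over even $j$.
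Let $\varphi_j$ equal $f(x)$ on session $j-1$, equal $-n^{-1/4}$ on session $j$, and vanish elsewhere.
Then $U_j$ is the sum of $\varphi_j(z)\varphi_j(z')$ over ordered pairs of distinct jumps, and $U_j^2\le CX_j$.

We first bound the level, with constants that depend only on $\nu$.
It suffices to work under $\Poi_\Xi$ for a fixed $\Xi$.
The $U_j$ are independent, and $EU_j=(\int\varphi_j\,d\Xi)^2\ge0$.
With $\lambda_j=(1+\Xi_{j-1}+\Xi_j)^4$, Poisson moments give $EX_j\le C\lambda_j$ and $EX_j^{-1}\le C/\lambda_j$.
By the Cauchy--Schwarz inequality,
\[
E\Bigl[\frac{\sum\lambda_j}{\sum X_j}\Bigr]\le\frac{\sum\lambda_j^2\,EX_j^{-1}}{\sum\lambda_j}\le C.
\]
If $\mathcal W_n<-t$, then either $\sum X_j\le t^{-1}\sum\lambda_j$ or $\sum U_j<-(t\sum\lambda_j)^{1/2}$.
By the inequalities of Markov and Chebyshev, each event has probability at most $C/t$.
We take $t=2C/\eta$.

We now work under $P$.
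By \eqref{eq-day}, $E[\,|N_j|\mid\cF_{j-1}]$ equals a constant plus $k_jv_j(0)$, where $k_j=a_j\int_0^1e^{-(b_j-a_j)u}du\ge c$.
Given $\cF_{j-2}$ and the jump times of session $j-1$, the sizes in that session are independent with law $\nu$, and they enter $v_j(0)$ only through $\int\beta_j\,dN_{j-1}$.
Since $\nu(f)=0$, we obtain
\[
E[U_j\mid\cF_{j-2}]=-2n^{-1/4}k_j\,\nu(f\beta_j)\,E[\,|N_{j-1}|\mid\cF_{j-2}]+n^{-1/2}E[\,|N_j|(|N_j|-1)\mid\cF_{j-2}].
\]
We have $E[\,|N_{j-1}|\mid\cF_{j-2}]\ge c$.
By \eqref{eq-f}, the first terms therefore add up to at most $-cC_\eta\sqrt n$.
By Lemma \ref{lem-tail}, each of the following has mean absolute value at most $C\sqrt n$: the sum of the second terms, the martingale $\sum(U_j-E[U_j\mid\cF_{j-2}])$, and $(\sum X_j)^{1/2}$.
Markov's inequality now shows that $P(\mathcal W_n<-t)\ge1-\eta$ for large $C_\eta$.
$\blacksquare$

\subsection{Proof of Theorem \ref{thm4}}

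\noindent\textbf{Proof of Theorem \ref{thm4}.}
Here, constants may also depend on $\eta$.
Let $\alpha\le1$ be the minimum of $\alpha_j$ over even $j\le n$.
The test computes the states $v_j$ from the data with the coefficients of $P$.
Call an even index $j$ \emph{regular} if $v_{j-1}(0)+v_{j-2}(1)\le B$, which is an event in $\cF_{j-2}$.
By Lemma \ref{lem-tail} and Markov's inequality, we can fix $B$ so that, with $P$-probability at least $1-\eta/2$, at least half of the even indices are regular.

Let $j$ be regular.
Given $\cF_{j-2}$, the sessions $j-1$ and $j$ form an overnight excitation model with two sessions, the kernel \eqref{eq-kernel}, and bounded coefficients.
We use the notation of \eqref{eq-window} for this model.
Apply Lemma \ref{lem-cert} with the same size $x$ at all sites.
Then
\[
V=k(1-\rho)\{\alpha_j/b_{j-1}+\beta_j(x)\}\ge c\alpha.
\]
We may therefore take $D=\lceil C\alpha^{-2}\rceil$ and $k=\lceil D^{C_*D}\rceil$.
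We obtain a square $p$ of degree at most $2D$ with $\cM[p]\le-1$ and $\|p\|\le D^{CD}$, and its coefficients are $\cF_{j-2}$-measurable by construction.
For windows of length $h\le1/(3k)$, define
\[
T=\sum_{\bmm}p_{\bmm}\,\one(A_{\bmm})\prod_l\frac{m_l!}{(\phi_lh)^{m_l}}.
\]
Under any Poisson law, the second formula in \eqref{eq-window} shows that $E[T\mid\cF_{j-2}]$ is a positive multiple of a value of $p$.
Hence, it is nonnegative.

Under $P$, the kernels, the path without jumps, and $\phi$ are Lipschitz in $u$.
Moreover, the states, $\phi$, and $\ell_0$ are bounded away from zero.
Moving at most $2D$ jumps by at most $h$, without changing their order, thus changes each factor of \eqref{eq-lik} by a relative amount of at most $CDh$.
The $o(1)$ term in \eqref{eq-window} is therefore at most $CD^2h$ in absolute value when $D^2h\le c$.
Since $M(\bmm)\le D^{CD}$, we have
\[
E[T\mid\cF_{j-2}]\le\ell_0(-1+D^{CD}h)\le-c
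\]
for $h=D^{-C'D}$ with a large constant $C'$.
The events $A_{\bmm}$ are disjoint, so $|T|\le\Theta:=D^{CD^2}$.

Set $T_j=T/\Theta$ for regular $j$, and set $T_j=0$ for the other even $j$.
Let $t_n=\{n\log(2/\eta)\}^{1/2}$, and reject when $\sum_jT_j<-t_n$.
There are at most $n/2$ terms, each in $[-1,1]$.
By the Azuma--Hoeffding inequality, under any law, $\sum_j(T_j-E[T_j\mid\cF_{j-2}])$ exceeds $t_n$ with probability at most $\eta/2$, and the same bound holds for falling below $-t_n$.
Under every Poisson law, the conditional means are nonnegative, so the test has level $\eta$ on $\cC_n$.
Under $P$, the conditional means add up to at most $-cn/\Theta$ with probability at least $1-\eta/2$.
The power is therefore at least $1-\eta$ if $cn/\Theta>2t_n$, which holds when $\log n\ge CD^2\log D$.
Since $D^2\log D\le C\alpha^{-5}$, this follows from $\alpha\ge C_\eta(\log n)^{-1/5}$ for large $C_\eta$.
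$\blacksquare$

\end{document}
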